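# Backward-Compatible Learning with Rare Negative Flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that replaces an older one should be accurate, and it should seldom fail where the old one was right. We determine how many examples are needed to reach error $\varepsilon$ with a negative flip rate $\nu\le\varepsilon$ in the realizable PAC model. To our knowledge, the answer for general classes was known only at the two ends of this range, where it is given by the VC dimension ($\nu=\varepsilon$) and by a star number ($\nu=0$). These two parameters do not determine it in between. We introduce a quantity called the *tilted density* and show that it gives the sample complexity up to universal constants, for every hypothesis class, every old classifier and every ratio $\varepsilon/\nu$. We also find the optimal dependence on the confidence level. A weighted growth function then yields a dimension that determines the sample complexity up to a factor $\log(1/\varepsilon)$, and we prove that no dimension can reduce this factor to a constant. As applications, we obtain sharp rates for dense and sparse linear classifiers, and the trade-off between errors and abstentions in noise-free selective classification.

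## 1. Introduction

Deployed classifiers are replaced as new data arrive. Even a more accurate replacement may misclassify inputs that its predecessor handled correctly. Such mistakes are called *negative flips*. They are often more costly than other errors, because users and downstream systems have come to rely on the old predictions. The issue has been studied in human–AI collaboration (Bansal et al., 2019), computer vision (Yan et al., 2021; Träuble et al., 2021) and language processing (Schumann et al., 2023), under the names backward compatibility and positive-congruent training.

We ask how much data backward compatibility costs. We work with noise-free binary classification, where a perfect classifier makes no negative flips, so that any conflict between accuracy and compatibility is due to the finite sample.

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\{0,1\}$, and let $f_0$ be an arbitrary old classifier. Inputs are drawn from an unknown distribution $P$ and labeled by an unknown $h^*\in\mathcal H$. The error and the negative flip rate of a classifier $f$ are
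$$
\mathrm{er}(f)=P(f\ne h^*),\qquad \mathrm{nf}(f)=P(f\ne h^*,\ f_0=h^*).
$$
Our goal is to find the smallest sample size $\mathcal M(\varepsilon,\nu,\delta)$ at which $\mathrm{er}\le\varepsilon$ and $\mathrm{nf}\le\nu$ can be guaranteed with probability $1-\delta$. Throughout, $K=\varepsilon/\nu\ge1$.

### 1.1 Related Literature

The two extreme cases are classical. When $\nu=\varepsilon$, the second requirement is redundant. The sample complexity is then of order $(\mathrm{vc}+\log(1/\delta))/\varepsilon$, where $\mathrm{vc}$ is the VC dimension (Blumer et al., 1989; Ehrenfeucht et al., 1989; Hanneke, 2016a).

When $\nu=0$, the task is to learn the error region of $f_0$ with one-sided error (Natarajan, 1987; Kivinen, 1995). The sample complexity is then of order $(s+\log(1/\delta))/\varepsilon$, where $s$ is a centered star number, defined in Section 2.1 (Darnstädt, 2015; Hanneke, 2016b, 2024).

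Between the extremes, one can either learn to error $\nu$ or avoid negative flips altogether. At constant confidence, these options and the standard lower-bound constructions give
$$
\frac{\mathrm{vc}+(s\wedge K)}{\varepsilon}\ \lesssim\ \mathcal M\ \lesssim\ \frac{s\wedge (K\,\mathrm{vc})}{\varepsilon}. \tag{1}
$$
The two sides can differ by a factor of order $\mathrm{vc}$. Section 2.3 shows that both occur among classes with the same values of $\mathrm{vc}$ and $s$.

Unequal treatment of two kinds of error also appears in Neyman–Pearson classification (Scott and Nowak, 2005), reliable agnostic learning (Kalai, Kanade and Mansour, 2012) and cost-sensitive boosting (Bressan et al., 2025). Closest to our question is the work of El-Yaniv and Wiener (2010) on the risk–coverage trade-off of noise-free selective classification. They analyze the zero-risk case, which goes back to Rivest and Sloan (1988), and bound the rest of the trade-off by upper and lower envelopes. None of these works gives matching bounds for each class at intermediate values of $K$.

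Our methods build on the one-inclusion graph of Haussler, Littlestone and Warmuth (1994), and on the use of its density to characterize learning by Daniely and Shalev-Shwartz (2014). We pass from leave-one-out bounds to high-probability bounds by the argument of Aden-Ali et al. (2023).

### 1.2 Main Contribution

We give a labeling of a finite set the weight $K^{-j}$, where $j$ is the number of points at which it agrees with $f_0$. The *tilted density* $\rho_K(n)$ is the largest edge density of a one-inclusion subgraph on at most $n$ points under these weights. Let $N_K(\varepsilon)$ be the smallest $n\ge 1$ with $\rho_K(n)\le\varepsilon n$, and let $L=\log(1/\delta)$. We prove that
$$
\mathcal M(\varepsilon,\nu,\delta)\asymp N_K(\varepsilon)+\frac{L+(s\wedge KL)}{\varepsilon}.
$$

We then reduce $N_K$ to a counting problem. Summing the same weights over all labelings gives a weighted growth function, which defines a *flip dimension* $d_K$. This dimension is of order $\mathrm{vc}$ at $K=1$ and of order $s$ for $K\ge s$. It satisfies
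$$
\frac{d_K}{\varepsilon}\lesssim N_K(\varepsilon)\lesssim\frac{d_K}{\varepsilon}\log\frac1\varepsilon .
$$
The logarithmic factor does not depend on $K$ or on the class. At both classical endpoints, the sample complexity at constant confidence is a dimension divided by $\varepsilon$. We show that no formula of that form holds for all $K$.

**Linear Classification:** For halfspaces in $\mathbb R^p$ with $p\ge2$, the sample complexity is of order $(p+L)/\nu$, whatever the old classifier. For $k$-sparse halfspaces with $k\ge 2$ and $\nu\ge k/p$, it is of order
$$
\frac1\nu\left(\frac{k\log(p/k)}{\log(2\varepsilon/\nu)}+L\right).
$$

**Selective Classification:** For every class, we determine up to constants the sample size needed to abstain with probability at most $\varepsilon$ and err with probability at most $\nu$.

### 1.3 Notation and Organization

Logarithms are natural. We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. The growth function $\Pi(n)$ is the largest number of labelings that $\mathcal H$ induces on at most $n$ points. We assume that the predictors we construct are measurable, which is automatic when $P$ has countable support. All lower bounds use finite supports.

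Section 2 defines the model and the tilted density, and Section 3 states the general results. Sections 4 and 5 contain the applications. Proofs are in Appendices A–D.

## 2. Model

### 2.1 Problem Formulation

We assume that $|\mathcal H|\ge3$. A learner knows $\mathcal H$, $f_0$, $\varepsilon$, $\nu$ and $\delta$. It receives $n$ independent examples $(X_i,h^*(X_i))$ with $X_i\sim P$ and returns a classifier $\hat f$. It may be randomized, and $\hat f$ need not lie in $\mathcal H$. We define $\mathcal M(\varepsilon,\nu,\delta)$ as the least $n$ for which some learner satisfies
$$
\mathbb P\big(\mathrm{er}(\hat f)\le\varepsilon\ \text{ and }\ \mathrm{nf}(\hat f)\le\nu\big)\ge1-\delta\qquad\text{for all }P\text{ and all }h^*\in\mathcal H .
$$

It is convenient to merge the two requirements. Let a mistake on $(x,y)$ cost $c(x,y)=K$ if $y=f_0(x)$, and $c(x,y)=1$ otherwise. The corresponding risk is
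$$
R_K(f)=\mathrm{er}(f)+(K-1)\,\mathrm{nf}(f).
$$
If $R_K(f)\le\varepsilon$, both requirements hold. If both hold, then $R_K(f)\le2\varepsilon$.

The *keep set* of $h$ is $B_h=\{x:h(x)=f_0(x)\}$. For a finite set $U$, write $\mathcal B|_U=\{B_h\cap U:h\in\mathcal H\}$. The *star number* $s$ is the supremum of $|U|$ over all $U$ for which $\mathcal B|_U$ contains the empty set and every singleton. This is the star number of Hanneke and Yang (2015), centered at $1-f_0$.

### 2.2 Tilted Density

**Definition 1** (Tilted Density). Let $F$ be a nonempty family of subsets of a finite set $U$. Give each $B\in F$ the weight $K^{-|B|}$, and let $Z(F)$ be the total weight.

An *edge in direction $x$* is a pair $\{B,B\cup\{x\}\}\subseteq F$ with $x\notin B$. Its weight is $K^{-|B|}$. Let $E_x(F)$ be the total weight of the edges in direction $x$, and let $E(F)=\sum_xE_x(F)$. Define
$$
\rho_K(n)=\max\left\{\frac{E(F)}{Z(F)}:\ |U|\le n,\ \emptyset\ne F\subseteq\mathcal B|_U\right\},\qquad
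N_K(\varepsilon)=\inf\{n\ge1:\rho_K(n)\le\varepsilon n\}.
$$

The weights come from the following game. A *leave-one-out rule* for $F$ guesses whether $x\in B$ after seeing $x$ and $B\setminus\{x\}$. A wrong guess costs $K$ if $x\in B$ and $1$ otherwise. The *cost at $B$* is the sum of these costs over $x\in U$. Every rule errs at one endpoint of each edge. With our weights, the weight of that endpoint times the cost of the mistake equals the weight of the edge, whichever endpoint it is.

To obtain a good rule, define
$$
\deg_F(B)=\#\{x\notin B:B\cup\{x\}\in F\}+K\,\#\{x\in B:B\setminus\{x\}\in F\},
$$
$$
D(F)=\max_{\emptyset\neq F'\subseteq F}\ \min_{B\in F'}\deg_{F'}(B).
$$
Delete the members of $F$ one at a time, always choosing one of least degree in the remaining family, with ties broken in a fixed way. The *peeling rule* answers according to the member that is consistent with what it sees and was deleted last.

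**Lemma 1.** *Let $\emptyset\ne F\subseteq\mathcal B|_U$.*

*(a) If a possibly randomized leave-one-out rule has expected cost at most $b$ at every $B\in F$, then $E(F)/Z(F)\le b$.*

*(b) The peeling rule has cost at most $D(F)$ at every $B\in F$, and $E(F)/Z(F)\le D(F)\le2\rho_K(|U|)$.*

### 2.3 On the Tilted Density

The following examples compare $\rho_K$ with the classical parameters.

**Example 1** (Two Classical Rules). Haussler, Littlestone and Warmuth (1994) give a leave-one-out rule with at most $\mathrm{vc}$ mistakes at every $B$.

The *cautious rule* guesses $x\in B$ whenever some consistent member of $F$ contains $x$. It errs only at points $x\notin B$ with $B\cup\{x\}\in F$. On the set of these points, $F$ induces the empty set and every singleton, so there are at most $s$ of them. Lemma 1(a) gives
$$
\rho_K(n)\le s\wedge(K\,\mathrm{vc}). \tag{2}
$$

**Example 2** (Product of Stars). Take $j$ disjoint blocks of $q$ points, and let the keep sets be the sets with at most one point in each block. Then $\mathrm{vc}=j$ and $s=qj$. The full family has $Z=(1+q/K)^j$ and $E=jq(1+q/K)^{j-1}$. Hence
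$$
\rho_K(qj)\ge jK/2\qquad\text{when }q\ge K. \tag{3}
$$

**Example 3** (Union of Cubes). Take $q$ disjoint blocks of $j$ points, and let the keep sets be the sets contained in a single block. Again $\mathrm{vc}=j$ and $s=qj$. Guess $x\in B$ exactly when $B\setminus\{x\}$ meets the block of $x$. This rule makes at most $j$ mistakes of cost $1$ and at most one of cost $K$. Hence $\rho_K(n)\le j+K$ for all $n$.

Now take $q=j=K$ and constant $\delta$. By Theorem 2 below, the sample complexity is of order $K^2/\varepsilon$ in Example 2 and $K/\varepsilon$ in Example 3. These are the two sides of (1).

## 3. General Sample Complexity Results

### 3.1 Performance of the Tilted One-Inclusion Classifier

For a labeled sample $S$, define a predictor $g_S$ as follows. If the query $x$ occurs in $S$, repeat its label. Otherwise, let $U$ consist of $x$ and the sample points, and apply the peeling rule for $\mathcal B|_U$. Output $f_0(x)$ if the rule guesses that $x$ is in the keep set, and $1-f_0(x)$ if not.

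By Lemma 1, every realizable sample $S=((x_i,y_i))_{i\le t}$ satisfies
$$
\sum_{i=1}^t c(x_i,y_i)\,\mathbf 1\{g_{S^{-i}}(x_i)\ne y_i\}\le2\rho_K(t), \tag{4}
$$
where $S^{-i}$ omits the $i$th example.

Given $2n$ examples, the *tilted one-inclusion classifier* $\hat f_{TOI}$ is the majority vote of the predictors trained on the first $n,n+1,\dots,2n-1$ examples. Ties are resolved in favor of $f_0$.

**Theorem 1.** *For every $K\ge1$, $P$ and $h^*\in\mathcal H$, with probability at least $1-\delta$,*
$$
R_K(\hat f_{TOI})\le\frac{16\rho_K(2n)+8K\log(2/\delta)}{n}.
$$

The next theorem shows that either this classifier or its analogue built from the cautious rule is always optimal up to constants.

**Theorem 2** (Sample Complexity). *Let $0<\nu\le\varepsilon\le1/256$ and $0<\delta\le1/16$. Put $K=\varepsilon/\nu$ and $L=\log(1/\delta)$. For every $\mathcal H$ and $f_0$,*
$$
\mathcal M(\varepsilon,\nu,\delta)\asymp N_K(\varepsilon)+\frac{L}{\varepsilon}+\frac{s\wedge KL}{\varepsilon}.
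$$

The three terms have different origins.

- The term $N_K(\varepsilon)$ is the cost of the ambiguities recorded by the one-inclusion graph.
- The term $L/\varepsilon$ is the usual cost of observing a region of mass about $\varepsilon$.
- The last term equals $(s/\varepsilon)\wedge(L/\nu)$. The learner must either become able to avoid all negative flips, or sample enough to observe a region of mass about $\nu$.

**Remark 1.** Retraining within $\mathcal H$ cannot attain this bound in general, whatever penalty is used. Let $\mathcal X=\{0,1,2\}$ and $f_0\equiv0$, and let $\mathcal H$ consist of the indicators of $\{1\}$, $\{2\}$ and $\{1,2\}$. Then $s=2$ and $\mathcal M\asymp L/\varepsilon$.

Give the points $1$ and $2$ mass $2\nu$ each. A learner with output in $\mathcal H$ must flip one of them even when it has seen neither. For one of the first two targets, it therefore fails with probability at least $(1-4\nu)^n/2$. It thus needs $n\gtrsim L/\nu$.

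### 3.2 Counting Approach to Bounding the Tilted Density

The tilted density is a maximum over all subfamilies, which makes it hard to evaluate. We now replace it by a weighted count of labelings.

**Definition 2** (Flip Dimension). The *tilted entropy* and the *flip dimension* are
$$
\Gamma_K(n)=K\log\max_{|U|\le n}\sum_{B\in\mathcal B|_U}K^{-|B|},\qquad
d_K=\sup\{n\ge0:\Gamma_K(n)\ge n/100\}.
$$

If $\mathcal H$ shatters $n$ points, then $\Gamma_K(n)=Kn\log(1+1/K)$, which lies between $n\log2$ and $n$. Thus $d_K$ is the largest size at which the tilted entropy is still a fixed fraction of its maximum.

**Theorem 3.** *For every $K\ge1$ and $n\ge1$, the following hold.*

*(a) $\rho_K(n)\le3\Gamma_K(n)$, and $\rho_K(n)\le(K+1)\log\Pi(n)/\log(K+2)$.*

*(b) $\Gamma_K(n)\le2\rho_K(n)\log\big(en/\rho_K(n)\big)$.*

*(c) If $\rho_K(n)\le n/32$, then $\rho_K(2^jn)\le128\,j\,\rho_K(n)$ for every integer $j\ge2$.*

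Taking $j=18$ in part (c) gives
$$
N_K(\varepsilon/64)\le2^{18}N_K(\varepsilon)\qquad\text{for }\varepsilon\le1/32. \tag{5}
$$

For a finite class, part (a) gives $\mathcal M\lesssim\nu^{-1}(\log|\mathcal H|/\log(K+2)+L)$. This is a statistical counterpart of the trade-off between mistakes and abstentions in the online model of Sayedi, Zadimoghaddam and Blum (2010).

**Theorem 4** (Characterization by the Flip Dimension). *For $K\ge1$ and $\varepsilon\le1/256$,*
$$
\frac{d_K}{\varepsilon}\lesssim N_K(\varepsilon)\lesssim\frac{d_K}{\varepsilon}\log\frac1\varepsilon .
$$
*Moreover, $\mathrm{vc}\vee(s\wedge\lfloor K\rfloor)\le d_K\le2000\,\big(s\wedge(K\,\mathrm{vc})\big)$.*

By (2), the logarithm is unnecessary when $K=1$ and when $K\ge s$. It cannot be dropped in general, even with a different choice of dimension.

**Theorem 5.** *For every integer $r\ge2$, there are a finite class and an old classifier such that, for $K=2^r$,*
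$$
d_K\le2000K\qquad\text{and}\qquad N_K(\varepsilon)\ge\frac{rK}{2\varepsilon}\quad\text{for all sufficiently small }\varepsilon .
$$
*Consequently, no function $\Phi(\mathcal H,f_0,K)$ satisfies $\mathcal M(\varepsilon,\varepsilon/K,1/16)\asymp\Phi/\varepsilon$ uniformly over $\mathcal H$, $f_0$, $K$ and $\varepsilon\le1/256$.*

The construction uses hypergraphs of Otto (2012) that are acyclic on all small vertex sets. They play a role similar to that of the complexes with which Brukhim et al. (2022) separate the Natarajan and DS dimensions.

## 4. Applications in Linear Classification

Let $\mathcal H_{p,k}$ consist of the classifiers $\mathbf 1\{w^\top x+b\ge0\}$ on $\mathbb R^p$ for which $w$ has at most $k$ nonzero entries.

**Theorem 6.** *Let $f_0$ be arbitrary, and let $\varepsilon,\nu,\delta$ be as in Theorem 2.*

1. ***Dense case.*** *If $k=p\ge2$, then $\mathcal M\asymp(p+L)/\nu$.*
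2. ***Sparse case.*** *If $k\ge2$ and $\nu\ge k/p$, then*
$$
\mathcal M\asymp\frac1\nu\left(\frac{k\log(p/k)}{\log(2K)}+L\right).
$$

In the dense case, reaching error $1/256$ with negative flip rate $\nu$ is as hard, in the worst case, as reaching error $\nu$. In the sparse case, a looser error target reduces the cost of variable selection. For example, take constant $\varepsilon$ and $\delta$, and $\nu=\sqrt{k/p}$. Then order $k/\nu$ examples suffice, whereas the upper bound in (1) is of order $k\log(p/k)/\nu$.

## 5. Applications in Selective Classification

A selective classifier takes values in $\{0,1,\perp\}$, where $\perp$ denotes abstention. Let $\mathcal M^{sel}(\varepsilon,\nu,\delta)$ be the least sample size at which some learner guarantees the following with probability $1-\delta$, for all $P$ and $h^*\in\mathcal H$. Its output abstains with probability at most $\varepsilon$ and gives a wrong label with probability at most $\nu$. Below, a superscript indicates the old classifier, and $\mathbf 0$ and $\mathbf 1$ are the constant classifiers.

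**Theorem 7.** *For $0<\nu\le\varepsilon\le1/512$ and $0<\delta\le1/16$,*
$$
\mathcal M^{sel}\asymp\mathcal M^{\mathbf 0}+\mathcal M^{\mathbf 1}\asymp\sup_{f_0}\mathcal M^{f_0},
$$
*where every term is evaluated at $(\varepsilon,\nu,\delta)$.*

Together with Theorem 2, this determines the distribution-free risk–coverage trade-off of every class in the stated range.

The two reductions in the proof are familiar. Selective classifiers are assembled from one-sided ones by Kalai, Kanade and Mansour (2012) and by Gangrade, Kag and Saligrama (2021). In the other direction, we fall back on $f_0$ wherever the new classifier is not confident, as Fan, Gao and Klusowski (2023) do with a source classifier.

## 6. Conclusion

We have determined the sample complexity of replacing a classifier under separate limits on errors and on negative flips. The answer comes from the usual one-inclusion graph and growth function, after discounting each agreement with the old classifier by the factor $\nu/\varepsilon$.

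Several questions remain. The worst-case ratio of $N_K(\varepsilon)$ to $d_K/\varepsilon$ is unbounded as $\varepsilon\to0$ and is at most logarithmic, but we do not know its exact growth. Our results assume noise-free labels, and a different parameter may govern the noisy case. Finally, the tilted one-inclusion classifier is not computationally efficient in general. It would be useful to know when an ensemble of consistent hypotheses attains the same rate.

## Appendix A. Proofs of General Theorems

We drop the subscript $K$ from $\rho$, $\Gamma$ and $N$. Lemmas 1–3 are proved in Appendix D without using any of the theorems. We prove Theorem 3 before Theorem 2, which relies on it.

### A.1 Proof of Theorem 1

Apply Lemma 3 to the predictor $g_S$ and the loss $c(x,y)\mathbf 1\{g(x)\ne y\}/K$. By (4), we may take $M=2\rho(2n)/K$. With probability at least $1-\delta$, the average of $R_K$ over the $n$ voters is then at most $(8\rho(2n)+4K\log(2/\delta))/n$.

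Wherever the majority errs, at least half of the voters err. Its risk is therefore at most twice this average. ∎

### A.2 Proof of Theorem 3

**Part (a).** By Lemma 1(b), there are a set $U$ with $|U|\le n$ and a nonempty $F\subseteq\mathcal B|_U$ in which every degree is at least $\rho(n)$. Let $B_0$ be a member of $F$ of least cardinality. Put
$$
A=U\setminus B_0,\qquad \mathcal T=\{B\cap A:B\in F\}\subseteq\mathcal B|_A,\qquad u=\frac{\rho(n)}{K+1}.
$$
Note that $\emptyset\in\mathcal T$.

We claim that each $C\in\mathcal T$ has at least $(K+1)(u-|C|)$ one-point extensions in $\mathcal T$. Choose $B\in F$ of least cardinality subject to $B\cap A=C$.

- If $x\in B$ and $B\setminus\{x\}\in F$, then $x\in C$, by the choice of $B$. Removals therefore contribute at most $K|C|$ to $\deg_F(B)$.
- We have $|B_0\setminus B|\le|C|$, because $|B|\ge|B_0|$. Additions of points of $B_0$ therefore contribute at most $|C|$.

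The rest of the degree comes from additions of points of $A$. This proves the claim.

Let $t_i$ be the number of members of $\mathcal T$ of size $i$. Double counting gives $(i+1)t_{i+1}\ge(K+1)(u-i)t_i$. Hence $t_i\ge(K+1)^i\binom ui$ for $i\le\lceil u\rceil$. For every $\lambda>0$, it follows that
$$
\sum_{C\in\mathcal T}\lambda^{|C|}\ge\sum_{i=0}^{\lceil u\rceil}\binom ui\big(\lambda(K+1)\big)^i\ge\big(1+\lambda(K+1)\big)^u .
$$
The last step is Taylor's theorem, whose remainder is nonpositive because $\binom{u}{\lceil u\rceil+1}\le0$.

Taking $\lambda=1/K$ gives $\Gamma(n)\ge Ku\log2\ge\rho(n)/3$. Taking $\lambda=1$ gives $\Pi(n)\ge(K+2)^u$.

**Part (b).** Let $|U|=m\ge1$ and $F=\mathcal B|_U$. Deleting a point $x$ merges the endpoints of each edge in direction $x$, and it does not decrease the weight of any other member. Therefore
$$
Z(\mathcal B|_{U\setminus\{x\}})\ge Z(F)-E_x(F)/K .
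$$
Some $x$ has $E_x(F)\le\rho(m)Z(F)/m$. By Lemma 2(a), $\rho(m)/(Km)\le1/2$. Using $1-z\ge e^{-2z}$ for $0\le z\le1/2$, we get
$$
K\log Z(\mathcal B|_U)\le K\log Z(\mathcal B|_{U\setminus\{x\}})+2\rho(m)/m .
$$
Iterating down to the empty set gives
$$
\Gamma(n)\le2\sum_{m=1}^n\frac{\rho(m)}m\le2\int_0^n\Big(1\wedge\frac{\rho(n)}{t}\Big)\,dt=2\rho(n)\log\frac{en}{\rho(n)} .
$$

**Part (c).** Fix $U$ with $|U|\le2^jn$. By Lemma 1(a), it suffices to construct a randomized leave-one-out rule for $\mathcal B|_U$ with expected cost at most $128j\rho(n)$ at every member. We use iterative reweighting, as in Freund (1995) and Clarkson (1995). A coupling lets all rounds draw on the same labeled set.

*The rule.* Let $T=2j$, and let $\xi_{t,x}$, for $1\le t\le T$ and $x\in U$, be independent and uniform on $[0,1]$. A *run* on a set $V\subseteq U$ with labels $(y_x)$ starts from the weights $w_0(x)=2^{-j}$. In round $t$, it forms the set $S_t$ of points $x\in V$ that were not selected earlier and satisfy $\xi_{t,x}\le w_{t-1}(x)$. It trains $g_{S_t}$ on these labeled points and sets
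$$
w_t(x)=\begin{cases}1\wedge4w_{t-1}(x),& g_{S_t}(x)\ne y_x,\\ w_{t-1}(x)/2,&\text{otherwise.}\end{cases}
$$
To predict at $x$, perform the run on $U\setminus\{x\}$, obtaining sets $S^x_1,\dots,S^x_T$. Output the majority of the values $g_{S^x_t}(x)$. This does not use $y_x$.

*The coupling.* Fix a realizable labeling of $U$, and let $S_t$ now refer to the run on all of $U$. Put $e^x_t=\mathbf 1\{g_{S^x_t}(x)\ne y_x\}$. Let $w^x_t$ be the weights that the update formula produces from the mistake sequence $e^x_1,e^x_2,\dots$, starting at $2^{-j}$. Define
$$
u^x_t=w^x_t\prod_{i=0}^{t-1}(1-w^x_i),\qquad 0\le t\le T .
$$
These quantities are independent of $(\xi_{t,x})_{t\le T}$, and they satisfy
$$
u^x_t\le\tfrac12u^x_{t-1}+4u^x_{t-1}e^x_t. \tag{6}
$$

Until $x$ is selected, the full run coincides with the run without $x$. Thus $x\in S_t$ exactly when $t$ is the first round with $\xi_{t,x}\le w^x_{t-1}$. In that case, $S_t\setminus\{x\}=S^x_t$. Consequently,
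$$
\mathbb P(x\in S_t)=\mathbb E\,u^x_{t-1},\qquad
\mathbb P\big(x\in S_t,\ g_{S_t\setminus\{x\}}(x)\ne y_x\big)=\mathbb E\,[u^x_{t-1}e^x_t].
$$

*The cost of one round.* Let $W_t=\sum_x\mathbb E\,u^x_t$, so that $\mathbb E|S_t|=W_{t-1}$. By (4) and Lemma 2(b),
$$
\sum_xc(x,y_x)\,\mathbb E\,[u^x_{t-1}e^x_t]\le2\,\mathbb E\,\rho(|S_t|)\le2\rho(n)\Big(1+\frac{W_{t-1}}n\Big). \tag{7}
$$
We have $W_0\le n$. If $W_{t-1}\le n$, then (6), (7) and $c\ge1$ give $W_t\le n/2+16\rho(n)\le n$. So the left side of (7) is at most $4\rho(n)$ in every round.

*The cost of the vote.* Suppose that the vote errs at $x$. Then $e^x_t=1$ in at least $j$ of the $2j$ rounds. If the weight never reached $1$, we would have $w^x_T\ge2^{-j}4^j2^{-j}=1$, a contradiction. So $w^x_t=1$ for some $t\le T$, and
$$
\sum_{t=0}^Tu^x_t=1-\prod_{t=0}^T(1-w^x_t)=1 .
$$
Summing (6) and using $u^x_0\le1/4$ gives $1\le\frac14+\frac12+4\sum_{t=1}^Tu^x_{t-1}e^x_t$. Therefore, in all cases,
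$$
\mathbf 1\{\text{the vote errs at }x\}\le16\sum_{t=1}^Tu^x_{t-1}e^x_t .
$$
The expected cost of the rule is thus at most $16\cdot2j\cdot4\rho(n)=128j\rho(n)$. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Take $n\ge N(\varepsilon/64)\vee16K\log(2/\delta)/\varepsilon$. Since $\rho(n)/n$ is nonincreasing, Theorem 1 gives $R_K(\hat f_{TOI})\le\varepsilon$ with probability $1-\delta$. By (5), $\mathcal M\lesssim N(\varepsilon)+KL/\varepsilon$.

Alternatively, build $g_S$ from the cautious rule. No voter then makes a negative flip, so the majority makes none. Lemma 3 with the zero-one loss and $M=s$ bounds its error by $8(s+\log(2/\delta))/n$. Hence $\mathcal M\lesssim(s+L)/\varepsilon$.

Use the first bound if $KL\le s$, and the second otherwise.

**Lower bound.** Suppose that a learner succeeds with $n$ examples. We use $\log(1/(4\delta))\ge L/2$ and, again, $1-z\ge e^{-2z}$ for $0\le z\le1/2$.

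*Step 1: $n\gtrsim L/\varepsilon$.* Since $|\mathcal H|\ge3$, two hypotheses agree at some point and disagree at another. Give the second point mass $2\varepsilon$ and the first the remaining mass. Conditionally on the second point being unobserved, the learner errs there with probability at least $1/2$ for one of the two targets. Thus $(1-2\varepsilon)^n\le2\delta$, and $n\ge L/(8\varepsilon)$.

*Step 2: $n\gtrsim(s\wedge KL)/\varepsilon$.* By Step 1, we may assume $s\ge2$. Fix a finite $k$ with $2\le k\le s$. Choose points $x_1,\dots,x_k$ and hypotheses $h_0,\dots,h_k$ whose keep sets on these points are $\emptyset,\{x_1\},\dots,\{x_k\}$. Let $P_0$ give mass $4\varepsilon/(k-1)$ to each of $x_2,\dots,x_k$, and the rest to $x_1$.

Under $(P_0,h_0)$, a successful output differs from $f_0$ on at least three quarters of $x_2,\dots,x_k$. So some $x_i$ with $i\ge2$ is flipped with probability at least $1/2$. Suppose that $n\le(k-1)/(16\varepsilon)$. Then $x_i$ is observed with probability at most $1/4$. Conditionally on being unobserved, it is therefore flipped with probability at least $1/4$.

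Let $P_i$ give mass $2\nu$ to $x_i$ and distribute the rest as $P_0(\cdot\mid X\ne x_i)$. Given that $x_i$ is unobserved, the sample has the same law under $(P_i,h_i)$ as under $(P_0,h_0)$. Under $(P_i,h_i)$, flipping $x_i$ makes $\mathrm{nf}\ge2\nu$. Hence $(1-2\nu)^n\le4\delta$. We conclude that
$$
n\ge\frac{k-1}{16\varepsilon}\wedge\frac{L}{8\nu}.
$$
Taking the supremum over $k$ completes this step.

*Step 3: $n\gtrsim N(\varepsilon)$.* Put $m=4n\vee\lceil1/\varepsilon\rceil$. We claim that $\rho(m)\le8\varepsilon m$. Let $U$ and $F$ attain $\rho(m)$. If $|U|\le1$, then $\rho(m)\le1$ and the claim holds.

Otherwise, choose $x_0\in U$ with $E_{x_0}(F)\le E(F)/2$. Give mass $1/m$ to each other point of $U$, and the rest to $x_0$. For each $B\in F$, choose a target with keep set $B$ on $U$. Run the learner on all these targets with the same unlabeled sample and the same internal randomness.

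Call $B$ *good* if its run succeeds. Call an edge in a direction $x\ne x_0$ *live* if $x$ is unobserved and both endpoints are good. Each edge in such a direction is live with probability at least $1-n/m-2\delta\ge1/2$.

The endpoints of a live edge produce the same labeled sample, and hence the same output. This output errs at $x$ for one of them. A good run has $R_K\le2\varepsilon$, so the costs of its mistakes on $U\setminus\{x_0\}$ sum to at most $2\varepsilon m$. The live edges therefore have total weight at most $2\varepsilon mZ(F)$. Taking expectations gives $E(F)/4\le2\varepsilon mZ(F)$, which proves the claim.

Thus $N(8\varepsilon)\le m$. By (5) and Step 1, $N(\varepsilon)\le2^{18}m\lesssim n$. ∎

### A.4 Proof of Theorem 4

Suppose that $m\ge1$ and $\Gamma(m)\ge m/100$, and put $z=\rho(m)/m$. Theorem 3(b) gives $2z\log(e/z)\ge1/100$. The left side increases on $(0,1]$ and is below $1/100$ at $z=1/2000$. Hence $\rho(m)\ge m/2000$.

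Together with (2), this gives the upper bound on $d_K$. Since $\varepsilon/64<1/2000$, Lemma 2(c) also gives $N(\varepsilon/64)\gtrsim m/\varepsilon$. By (5), $N(\varepsilon)\gtrsim d_K/\varepsilon$.

For the lower bound on $d_K$, a shattered set of size $m$ gives $\Gamma(m)\ge m\log2$. A star of size $m=s\wedge\lfloor K\rfloor$ gives $\Gamma(m)\ge K\log(1+m/K)\ge m\log2$. In particular, $d_K\ge1$.

Finally, suppose that $d_K<\infty$ and put $n_0=d_K+1$. Theorem 3(a) gives $\rho(n_0)\le3n_0/100\le n_0/32$. Theorem 3(c) then gives $\rho(2^jn_0)\le4jn_0$ for $j\ge2$. The least such $j$ with $4j2^{-j}\le\varepsilon$ satisfies $2^j\lesssim\varepsilon^{-1}\log(1/\varepsilon)$. For this $j$, we have $N(\varepsilon)\le2^jn_0$. ∎

### A.5 Proof of Theorem 5

The *Gaifman graph* of a hypergraph joins two vertices when they lie in a common hyperedge. We use the main covering theorem of Otto (2012), in the following form.

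> For every finite hypergraph $(V,\mathcal E)$ with $\mathcal E\neq\emptyset$ and every integer $\ell$, there are a finite hypergraph $(\hat V,\hat{\mathcal E})$ with $\hat{\mathcal E}\ne\emptyset$ and a map $\pi:\hat V\to V$ with these properties.
>
> (i) $\pi$ maps each $\hat e\in\hat{\mathcal E}$ bijectively onto a member of $\mathcal E$.
>
> (ii) For all $\hat e\in\hat{\mathcal E}$ and $e'\in\mathcal E$, some $\hat e'\in\hat{\mathcal E}$ has $\pi(\hat e')=e'$ and $\pi(\hat e\cap\hat e')=\pi(\hat e)\cap e'$.
>
> (iii) In the Gaifman graph of $(\hat V,\hat{\mathcal E})$, every clique with at most $\ell$ vertices lies in a hyperedge, and every cycle of length between $4$ and $\ell$ has a chord.

Let $K=2^r$ and $\ell=2000K$. Apply this theorem to the complete $r$-partite $r$-uniform hypergraph with parts of size $rK$. Take $\mathcal X=\hat V$ and $f_0\equiv1$. Let the family $F$ of keep sets consist of the hyperedges in $\hat{\mathcal E}$ and their subsets of size $r-1$.

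*The density is large.* A hyperedge has $r$ removable points, so its degree is $rK$. Now consider a set $\hat e\setminus\{v\}$. Its image lies in $rK$ hyperedges of $\mathcal E$. By (i) and (ii), each of them has a lift that contains $\hat e\setminus\{v\}$, and these lifts are distinct. So every degree in $F$ is at least $rK$.

Lemma 1(b) gives $\rho(|\hat V|)\ge rK/2$. By Lemma 2(c), $N(\varepsilon)\ge rK/(2\varepsilon)$ whenever $\varepsilon<rK/(2|\hat V|)$.

*The dimension is small.* Let $|U|=m\le\ell$. By (iii), the Gaifman graph induced on $U$ is chordal, and its cliques have at most $r$ vertices. In a perfect elimination ordering, each vertex has at most $r-1$ later neighbors. So there are at most $2^{r-1}m$ nonempty cliques. Every nonempty member of $\mathcal B|_U$ is a clique, and hence
$$
Z(\mathcal B|_U)\le1+\frac mK+\frac{2^{r-1}m}{K^2}\le1+\frac{2m}K .
$$
Thus $\Gamma(\ell)\le K\log4001<9K$.

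For disjoint $U$ and $U'$, we have $Z(\mathcal B|_{U\cup U'})\le Z(\mathcal B|_U)Z(\mathcal B|_{U'})$, so $\Gamma$ is subadditive. For $n\ge\ell$, this gives $\Gamma(n)\le(2n/\ell)\Gamma(\ell)<n/100$. Therefore $d_K\le2000K$.

By Theorems 2 and 4, the quantity $\varepsilon\mathcal M(\varepsilon,\varepsilon/K,1/16)$ is $\lesssim K$ at $\varepsilon=1/256$ and $\gtrsim rK$ for small $\varepsilon$. As $r$ is arbitrary, no function $\Phi$ as in the statement exists. ∎

## Appendix B. Proofs in Linear Classification

*Proof of Theorem 6.* On a finite set, the labelings induced by $\mathcal H_{p,k}$ are closed under complementation. Hence $\rho^{f_0}=\rho^{1-f_0}$, and Lemma 2(d) gives $\rho^{f_0}\ge\rho^{\mathbf 1}/2$.

Next, infinitely many points of a parabola in the first two coordinates share one value of $f_0$. Each of them can be separated from the others by a line, so $s=\infty$. By Theorem 2, it remains to find $N(\varepsilon)$.

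Put $q=\lceil K\rceil$. Suppose that the positive sets of the class induce every member of the family in Example 2, with $j$ blocks of size $q$. By (3), $\rho^{f_0}(qj)\ge jK/4>\varepsilon qj$. Lemma 2(c) then gives
$$
N(\varepsilon)\ge\frac{j}{4\nu}. \tag{8}
$$

**Dense case.** Inequality (2) and $\mathrm{vc}=p+1$ give $N(\varepsilon)\lesssim p/\nu$. For the lower bound, place the points on the curve $(t,t^2,\dots,t^p)$. If $|B|\le\lfloor p/2\rfloor$, the polynomial $-\prod_{b\in B}(t-b)^2$ has degree at most $p$ and is nonnegative exactly on $B$. So (8) holds with $j=\lfloor p/2\rfloor$.

**Sparse case.** Put $a=p/k$. The assumptions give $a\ge1/\nu\ge256K$.

For the lower bound, let $j_0$ be the largest integer with $(q+1)^{j_0}\le a$. Then $j_0\ge1$ and $j_0\asymp\log a/\log(2K)$. Take $k$ groups, each made of $j_0$ blocks of $q$ points. Each group has $(q+1)^{j_0}$ subsets with at most one point per block. Embed the points in $\mathbb R^p$ by using the indicator of each such subset as one coordinate, and set any unused coordinates to zero.

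Choose one coordinate from each group and threshold their sum at $1/2$. This realizes every set with at most one point in each of the $kj_0$ blocks. So (8) holds with $j=kj_0$.

For the upper bound, take $n=\lceil Ck\log a/(\nu\log(2K))\rceil$ with a constant $C\ge e$. Then $k+1\le n\le3Cka^2$. Applying Sauer's lemma to each support gives
$$
\log\Pi(n)\le k\log(ea)+(k+1)\log\frac{en}{k+1}\lesssim k\log a\,\log C .
$$
By Theorem 3(a), $\rho(n)\lesssim Kk\log a\,\log C/\log(2K)$. This is at most $\varepsilon n$ when $C$ is a sufficiently large universal constant. Hence $N(\varepsilon)\le n$. ∎

## Appendix C. Proofs in Selective Classification

*Proof of Theorem 7.* Given a selective classifier, replace each abstention by the value of $f_0$. The result has error at most $\varepsilon+\nu$ and negative flip rate at most $\nu$. Therefore
$$
\sup_{f_0}\mathcal M^{f_0}(2\varepsilon,2\nu,\delta)\le\mathcal M^{sel}(\varepsilon,\nu,\delta).
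$$

Conversely, learn updates of $\mathbf 0$ and of $\mathbf 1$ with parameters $(\varepsilon/2,\nu/2,\delta/2)$. Predict their common value where they agree, and abstain elsewhere. An abstention means that one of them errs. A wrong prediction of $1$ is a negative flip of the first update, and a wrong prediction of $0$ is a negative flip of the second. Hence
$$
\mathcal M^{sel}(\varepsilon,\nu,\delta)\le(\mathcal M^{\mathbf 0}+\mathcal M^{\mathbf 1})(\varepsilon/2,\nu/2,\delta/2).
$$
The ratio $K$ is the same throughout. By Theorem 2 and (5), these changes of parameters alter each sample complexity by at most a universal factor. ∎

## Appendix D. Auxiliary Results

*Proof of Lemma 1.* At the two endpoints of an edge $\{B,B\cup\{x\}\}$, a rule receives the same input for the query $x$. For each value of its randomness, it errs at one of them. The weighted cost of this mistake is $K^{-|B|}\cdot1$ or $K^{-|B|-1}\cdot K$, and both equal the weight of the edge. Each pair of a member and a direction belongs to at most one edge. Hence $\sum_BK^{-|B|}\,\mathrm{cost}(B)\ge E(F)$, and taking expectations proves (a).

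The peeling rule errs at $B$ in direction $x$ only if $B$ has a neighbor in that direction that is deleted later. Its cost at $B$ is thus at most the degree of $B$ at the time of deletion, which is at most $D(F)$. By (a), $E(F)/Z(F)\le D(F)$.

Finally, every nonempty $F'\subseteq F$ satisfies $\sum_{B\in F'}K^{-|B|}\deg_{F'}(B)=2E(F')$. Its least degree is therefore at most $2E(F')/Z(F')\le2\rho(|U|)$. ∎

**Lemma 2.**

*(a) $\rho$ is nondecreasing, and $\rho(n)\le nK/(K+1)$.*

*(b) $\rho(n)/n$ is nonincreasing. In particular, $\rho(m)\le\rho(n)(1+m/n)$ for all $m\ge0$ and $n\ge1$.*

*(c) If $\rho(m)>\varepsilon m$, then $N(\varepsilon)\ge\rho(m)/\varepsilon$.*

*(d) For any two old classifiers $f$ and $f_0$, we have $\rho^{f}(n)\le\rho^{f_0}(n)+\rho^{1-f_0}(n)$.*

*Proof.* (a) Monotonicity is immediate. The edges in one direction are disjoint, and each has weight $K/(K+1)$ times the total weight of its endpoints.

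(b) Let $F\subseteq\mathcal B|_U$ and $V\subseteq U$. Partition $F$ according to $B\setminus V$. After its common part outside $V$ is removed, each cell is a subfamily of $\mathcal B|_V$, with all weights rescaled by one factor. Every edge with direction in $V$ lies within a cell. Hence
$$
\sum_{x\in V}E_x(F)\le\rho(|V|)\,Z(F). \tag{9}
$$
Let $n\le m$ and $|U|\le m$. If $|U|\le n$, then $E(F)/Z(F)\le\rho(n)$. Otherwise, averaging (9) over all $V$ of size $n$ gives $E(F)/Z(F)\le(|U|/n)\rho(n)$. In both cases, the ratio is at most $(m/n)\rho(n)$.

(c) We may assume that $N(\varepsilon)$ is finite. By (b), $N(\varepsilon)>m$. Hence $\varepsilon N(\varepsilon)\ge\rho(N(\varepsilon))\ge\rho(m)$.

(d) Split $U$ into the set where $f=f_0$ and the set where $f=1-f_0$. On these two parts, the keep sets relative to $f$ coincide with those relative to $f_0$ and to $1-f_0$, respectively. Apply the argument for (9) to each part and add. ∎

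The last lemma is due to Aden-Ali et al. (2023), up to constants. We include its short proof.

**Lemma 3.** *Let a predictor be invariant under reordering of its sample, and let the loss take values in $[0,1]$. Suppose that the leave-one-out losses sum to at most $M$ on every realizable sample of size at most $2n$. Then, with probability at least $1-\delta$, the predictors trained on the first $n,\dots,2n-1$ examples have average risk at most $4(M+\log(2/\delta))/n$.*

*Proof.* For $n<t\le2n$, let $r_t$ be the risk of the predictor trained on the first $t-1$ examples, and let $\zeta_t$ be its loss on the $t$th example. Given the first $t-1$ examples, $\zeta_t$ has mean $r_t$. Since $e^{-z}\le1-z/2$ on $[0,1]$, successive conditioning gives
$$
\mathbb E\exp\sum_t(r_t/2-\zeta_t)\le1 .
$$

Let $\mathcal G_t$ be generated by the unordered collection of the first $t$ examples and by the sequence of later examples. For $t'>t$, the variable $\zeta_{t'}$ is $\mathcal G_t$-measurable. By exchangeability, $\mathbb E[\zeta_t\mid\mathcal G_t]\le M/t\le M/n$. Since $e^z\le1+2z$ on $[0,1]$, conditioning on $\mathcal G_{n+1},\dots,\mathcal G_{2n}$ in turn gives
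$$
\mathbb E\exp\sum_t\zeta_t\le e^{2M}.
$$

By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$
\sum_tr_t\le2\sum_t\zeta_t+2\log(2/\delta)\qquad\text{and}\qquad\sum_t\zeta_t\le2M+\log(2/\delta).
$$
Combining these two inequalities proves the lemma. ∎
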